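# Auxiliary Spins Revisited: A Sharp Influence Law for Bounded Ising Ground States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many covariates an Ising regression function with $k$ auxiliary spins can effectively use. Let the covariates be uniform on $\{-1,1\}^p$. Let $f:\{-1,1\}^p\to[-1,1]$ be the minimum of a two-body Hamiltonian over $k$ auxiliary spins, with couplings of any size. We prove that the $j$-th largest influence of $f$ is $O(4^k/j^2)$, uniformly in $p$. This order is attained whenever $k\ge1$ and $2^k\le j\le p$. Hence $f$ lies within $L_2$-distance $\varepsilon$ of a function of $O(4^k/\varepsilon^2)$ covariates. We give two applications. For fixed $\varepsilon<1/2$, approximating all generalized linear models with monotone link by such functions takes $\frac12\log_2p+O_\varepsilon(1)$ auxiliary spins. For small $\varepsilon$, and $p$ large in terms of $k\ge1$ and $\varepsilon$, estimating $f$ from binary responses to squared error $\varepsilon^2$ takes $\Theta(4^k\varepsilon^{-4}\log p)$ samples.

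## 1 Introduction

We prove a structure theorem for binary regression with few auxiliary spins. Let $A\in\{-1,1\}^p$ be covariates and $B\in\{-1,1\}$ a response. Building on [2], Lee, Lu, Kuo, Liu and Hu [1] construct, for every conditional mean, a two-body Hamiltonian $H$ with

$$\mathbb E[B\mid A]=\min_{y\in\{-1,1\}^k}H(A,y). \tag{1.1}$$

Their construction uses $k=O(p2^p)$ auxiliary spins. They propose it as a link-free replacement for generalized linear models (GLMs), and they leave smaller representations and sample complexity to future work. Our goal is to find what (1.1) can express when $k$ is small.

The absence of a link is a strong constraint. The energy is itself a conditional mean, so it must lie in $[-1,1]$ at every input. We show that, for uniform covariates, this forces the model to nearly ignore all but about $4^k$ of them, whatever the graph and the couplings.

Two bodies of work come closest.

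1. **Quadratization.** Representing every real function exactly takes $\Theta(2^{p/2})$ auxiliary variables [4]. Boros, Crama and Rodríguez-Heck [5] prove logarithmic upper and lower bounds for parity, positive monomials and related functions. These lower bounds concern exact representation. They do not describe the functions that a given $k$ can approximate.
2. **Junta Theorems.** Boolean functions of small total influence [6], bounded low-degree polynomials [7], and bounded submodular or XOS functions [8] are close to functions of few coordinates. The functions in (1.1) are real-valued and need not be submodular or XOS. One auxiliary spin already allows degree $p$.

This leads to two questions.

**Question 1.** How many covariates can matter, and how strongly, in a model with $k$ auxiliary spins?

**Question 2.** How many auxiliary spins replace a link function, and how many samples does the resulting model need?

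**Contributions.** We answer both for uniform covariates and $[-1,1]$-valued models of the form (1.1).

- **A Sharp Influence Law.** The $j$-th largest influence is $O(4^k/j^2)$ (Theorem 2.1). So the total influence is $O(2^k)$, and $O(4^k/\varepsilon^2)$ covariates determine the model up to $L_2$-error $\varepsilon$. Theorem 3.1 gives examples attaining all three orders.
- **The Cost of Removing a Link.** For fixed $L_2$-error $\varepsilon<1/2$, every GLM with monotone link can be approximated with $\frac12\log_2p+O_\varepsilon(1)$ auxiliary spins. An explicit logistic model needs this many, up to an additive $O_\varepsilon(1)$ (Corollary 3.2.1).
- **Sample Complexity.** For $k\ge1$, $\varepsilon\le1/60$ and $\log p\ge k4^k\varepsilon^{-2}\log(1/\varepsilon)$, the minimax sample size is $\Theta(4^k\varepsilon^{-4}\log p)$ (Theorem 3.3).

**Organization.** Section 2 states the influence law. Section 3 gives the extremal examples and the applications. Sections A and B contain the conclusion and related work. Section C lists the standard facts we use, and Sections D and E contain the proofs.

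**Notations.** We write $M=2^k$ and $[p]=\{1,\dots,p\}$. Expectations and norms of functions refer to uniform $x\in\{-1,1\}^p$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The letters $c,C$ denote positive absolute constants that may change between statements.

## 2 Influence of Covariates in Ising Regression

Section 2.1 defines the model class. Section 2.2 states the main theorem.

### 2.1 Preliminaries

**Definition 2.1 (Ising Regression Function).** A two-body Hamiltonian on $x\in\{-1,1\}^p$ and $y\in\{-1,1\}^k$ has the form

$$H(x,y)=\tfrac12x^\top Jx+r^\top x+y^\top Wx+K(y),$$

where $J$ is symmetric with zero diagonal and $K$ is a polynomial of degree at most two. The class $\mathcal F_{p,k}$ consists of the functions $f(x)=\min_yH(x,y)$ that satisfy $|f(x)|\le1$ for all $x$. We fix a minimizer $\alpha(x)$ for each $x$.

**Remark 2.1.** The statement of [1, Theorem 3.1] allows any selector $\alpha$, and its proof produces a minimizing one. Some restriction on the selector is needed for a structure theorem. Otherwise the single spin $\alpha(x)=f(x)$ represents any $\pm1$-valued $f$.

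**Definition 2.2 (Influence).** Let $f(x)=\sum_{T\subseteq[p]}\beta_T\prod_{i\in T}x_i$ be the binary expansion of $f$ [12], that is, its Fourier expansion [13]. Let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped. The *influence* of covariate $i$ is

$$\mathrm{Inf}_i(f)=\mathbb E\Big[\Big(\frac{f(x^{\oplus i})-f(x)}2\Big)^2\Big]=\sum_{T\ni i}\beta_T^2 .$$

We write $\mathrm{Inf}_{(1)}(f)\ge\dots\ge\mathrm{Inf}_{(p)}(f)$ for the influences in decreasing order.

### 2.2 The Influence Law

**Theorem 2.1 (Influence Law).** There is an absolute constant $C_0$ such that, for all $p\ge1$, $k\ge0$ and $f\in\mathcal F_{p,k}$,

$$\mathrm{Inf}_{(j)}(f)\le C_0\,\frac{4^k}{j^2}\qquad\text{for all }j\in[p].$$

*Proof Sketch.* We show that any $3Ms$ covariates include one of influence $O(1/s^2)$.

**Step 1.** Disjoint pairs of strongly coupled blocks force distinct auxiliary states. After deleting fewer than $M$ such pairs, we keep $Ms$ covariates among which any two sets of size $s$ are weakly coupled.

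**Step 2.** At every input, few of these covariates can be flipped to lower the energy by much more than $1/s$. A counting argument shows that, at almost every input, few can raise it by that much either. So most local fields are $O(1/s)$.

**Step 3.** The exceptional covariates may change with the input. However, the vector of local fields is affine in $x$ modulo a $k$-dimensional subspace. We predict one field from a random sample of the others and deduce that some fixed covariate has a small field in mean square. Section D.1 gives the full proof. □

**Corollary 2.1.1 (Junta Theorem).** Let $f\in\mathcal F_{p,k}$, and let $S$ consist of its $j$ most influential covariates. Then

$$\big\|f-\mathbb E[f\mid x_S]\big\|_2^2\le C_04^k/j .$$

**Corollary 2.1.2 (Interaction Order).** Every $f\in\mathcal F_{p,k}$ satisfies

$$\sum_i\mathrm{Inf}_i(f)=\sum_T|T|\beta_T^2\le2\sqrt{C_0}\,2^k,\qquad |\beta_T|\le\frac{\sqrt{C_0}\,2^k}{|T|}\quad(T\ne\emptyset).$$

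*Proof.* Both corollaries are proved in Section D.2. □

Thus an inner product of $\rho>0$ with a parity of $d$ covariates already requires $k\ge\log_2(\rho d)-O(1)$. Up to the additive constant, this extends the parity bound of [5] from exact representation to any fixed correlation with a bounded model.

## 3 Optimal Bounds for Binary Regression

Section 3.1 shows that the bounds above have the right order. Section 3.2 treats GLMs, and Section 3.3 treats estimation.

### 3.1 An Extremal Family

The examples use the squared binary counter of [5], with a rescaled input.

**Definition 3.1 (Counter Model).** For $k\ge1$, a nonempty set $S\subseteq[p]$ of size $j$, and $\theta\in[-1,1]$, let

$$f_{S,\theta}(x)=\min_{y\in\{-1,1\}^k}\Big(\frac M{2j}\sum_{i\in S}x_i+\theta-\sum_{l=1}^k2^{l-1}y_l\Big)^2 .$$

**Theorem 3.1 (Sharpness).** Each $f_{S,\theta}$ belongs to $\mathcal F_{p,k}$. Moreover:

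1. If $j\ge2^k$, then for some $\theta$ every $i\in S$ has $\mathrm{Inf}_i(f_{S,\theta})\ge4^k/(13j^2)$.
2. If $j\ge12\cdot4^k$, then $f_{S,1/2}$ has $|\beta_{\{i\}}|\ge2^k/(4j)$ for every $i\in S$.
3. If $0<\varepsilon\le1/20$ and $j=\lfloor4^k/(32\varepsilon^2)\rfloor$, then $f_{S,1/2}$ is at $L_2$-distance more than $\varepsilon$ from every function of fewer than $j/2$ covariates.

*Proof.* See Section E.1. □

Part 1 matches Theorem 2.1, and at $j=2^k$ it matches the bound on total influence. Part 3 matches Corollary 2.1.1.

### 3.2 The Cost of Removing a Link Function

A *monotone GLM* is a function $m(x)=\psi(\gamma^\top x)$, where $\gamma\in\mathbb R^p$ and $\psi:\mathbb R\to[-1,1]$ is nondecreasing. Intercepts are absorbed into $\psi$. This covers logistic regression, probit regression and perfect separation.

**Theorem 3.2 (Approximating GLMs).**

1. For each $\varepsilon\in(0,1)$ there is $c_\varepsilon$ such that every monotone GLM is within $L_2$-distance $\varepsilon$ of some $f\in\mathcal F_{p,k}$ with $k\le\frac12\log_2p+c_\varepsilon$.
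2. If $m:\{-1,1\}^p\to[-1,1]$ is invariant under permutations of the covariates, then every $f\in\mathcal F_{p,k}$ satisfies
$$\|f-m\|_2\ge\sqrt{\operatorname{Var}m}-C\,(4^k/p)^{1/3}.$$

So when $4^k=o(p)$, no model in $\mathcal F_{p,k}$ predicts a symmetric target better than a constant does, up to $o(1)$.

**Corollary 3.2.1 (Threshold for GLMs).** Fix $\varepsilon\in(0,1/2)$. The least $k$ such that every monotone GLM is within $L_2$-distance $\varepsilon$ of a member of $\mathcal F_{p,k}$ equals

$$\tfrac12\log_2p+O_\varepsilon(1).$$

The lower bound holds already for the logistic model $m(x)=\tanh\big(p^{-1/2}\sum_ix_i\big)$.

*Proof.* Section E.2 proves the theorem and the corollary. □

### 3.3 Sample Complexity

Theorem 3.3 of [1] proves consistency when the selector is fixed in advance. Here the Hamiltonian and the selector are both unknown. We observe $n$ independent copies of $(A,B)$, with $A$ uniform and $\mathbb E[B\mid A]=f(A)$. Let $n^*(p,k,\varepsilon)$ be the least $n$ for which some estimator has $\mathbb E\|\hat f-f\|_2^2\le\varepsilon^2$ for every $f\in\mathcal F_{p,k}$.

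**Theorem 3.3 (Minimax Sample Size).** Let $k\ge1$ and $0<\varepsilon\le1/60$. For every $p$,

$$n^*(p,k,\varepsilon)\le C\Big(\frac{4^k\log p}{\varepsilon^4}+\frac{k\,16^k\log(1/\varepsilon)}{\varepsilon^6}\Big).$$

If $p\ge(4^k/\varepsilon^2)^2$, then $n^*(p,k,\varepsilon)\ge c\,4^k\varepsilon^{-4}\log p$. The two bounds have the same order when $\log p\ge k4^k\varepsilon^{-2}\log(1/\varepsilon)$.

*Proof.* See Section E.3. □

The model has about $p^2/2$ real couplings with no norm or sparsity constraint. Even so, the sample size is logarithmic in $p$.

## References

[1] Y.-C. Lee, M. Lu, E.-J. Kuo, H. Liu, and J. Y.-C. Hu. Binary regression revisited: Universal Ising model, binary expansion and beyond. *NeurIPS*, 2026.

[2] G. De las Cuevas and T. S. Cubitt. Simple universal models capture all classical spin physics. *Science*, 351, 2016.

[3] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17, 1975.

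[4] M. Anthony, E. Boros, Y. Crama, and A. Gruber. Quadratic reformulations of nonlinear binary optimization problems. *Mathematical Programming*, 162, 2017.

[5] E. Boros, Y. Crama, and E. Rodríguez-Heck. Compact quadratizations for pseudo-Boolean functions. *Journal of Combinatorial Optimization*, 39, 2020.

[6] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18, 1998.

[7] I. Dinur, E. Friedgut, G. Kindler, and R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel Journal of Mathematics*, 160, 2007.

[8] V. Feldman and J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. arXiv:1307.3301, 2013.

[9] J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1, 1930.

[10] A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *STOC*, 2022.

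[11] A. Eskenazis, P. Ivanisvili, and L. Streck. Low-degree learning and the metric entropy of polynomials. *Discrete Analysis*, 2023:17.

[12] B. Brown, K. Zhang, and X.-L. Meng. BELIEF in dependence: Leveraging atomic linearity in data bits for rethinking generalized linear models. arXiv:2210.10852, 2022.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] R. A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16, 2007.

[15] H. Nakada and S. Tanaka. Systematic and efficient construction of quadratic unconstrained binary optimization forms for high-order and dense interactions. arXiv:2506.08448, 2025.

[16] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51, 1945.

[17] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100, 1992.

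[18] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Appendix

## A Discussion and Conclusion

For uniform covariates, $k$ auxiliary spins give a bounded ground-state model two scales. It can depend strongly on about $2^k$ covariates, and it can aggregate weak effects from about $4^k$. The second scale fixes both the cost of imitating a GLM and the high-dimensional sample size. For monotone GLMs at fixed error below $1/2$, the $O(p2^p)$ spins of [1] can be reduced to $\frac12\log_2p+O(1)$ and no further.

## B Related Work

**Bounded Functions on the Cube.** For $k=0$, Theorem 2.1 follows from Littlewood's mixed-norm inequality [9]. We know of no earlier version with auxiliary spins. Logarithmic sample bounds for bounded low-degree polynomials are due to [10, 11], and our route from a junta theorem to a covering bound follows [11]. For real-valued functions, a bound on $\sum_i\mathrm{Inf}_i$ alone gives no junta theorem [8, Lemma 5.3]. This is why we need the decay in $j$.

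**Quadratic Encodings of Regression Models.** Nakada and Tanaka [15] encode regression models as quadratic binary objectives by discretization and by ReLU expansions. Our construction in Theorem 3.2 combines a binary counter [5] with the head–tail splitting of a linear form, as in [14].

**Proof Techniques.** Lemma D.3 is an encoding argument in the style of Peierls. Lemma D.4 combines the leave-one-out identity of least squares with a Paley–Zygmund argument.

### B.1 Limitation

All results assume uniform covariates, minimizing selectors and boundedness at every input. The constants $C_0$ and $c_\varepsilon$ are very large, so the bounds describe growth rates and say nothing useful at the dimensions of the experiments in [1]. The estimator in Theorem 3.3 uses exhaustive search. We do not claim that the second term of its sample bound is optimal.

## C Supplementary Theoretical Background

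**Fact C.1 (Quadratization [3, 1]).** Every real function of $q$ spins is the minimum of a two-body Hamiltonian over additional spins, whose number is bounded in terms of $q$.

**Fact C.2 (Sums of Random Signs [13, 16]).**

- (a) Every real affine function $g$ of $x$ satisfies $\mathbb Eg^4\le3(\mathbb Eg^2)^2$.
- (b) If $|\gamma_i|\ge\eta$ for $L$ indices, then $\gamma^\top x$ lies in any given open interval of length $2\eta$ with probability at most $L^{-1/2}$.
- (c) If $\|\gamma\|_2=1$, the distribution function of $\gamma^\top x$ differs from the standard normal one by at most $\max_i|\gamma_i|$.

**Fact C.3 (Covering [17]).** The pseudo-dimension $P$ of a class is the largest $N$ for which some $(x^a,\lambda_a)_{a\le N}$ admit all $2^N$ patterns $(\mathbb 1\{f(x^a)>\lambda_a\})_{a\le N}$. For $\delta\in(0,1)$, a $[-1,1]$-valued class has a $\delta$-net in $L_2$ of size at most $\exp(CP\log(2/\delta))$.

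**Fact C.4 (Finite Least Squares [18, Chapter 7]).** Let $|B|\le1$ and $f(A)=\mathbb E[B\mid A]$. The least-squares estimator over a finite class $\mathcal N$ of $[-1,1]$-valued functions satisfies
$$\mathbb E\|\hat f-f\|_2^2\le2\min_{g\in\mathcal N}\|g-f\|_2^2+C\log(2|\mathcal N|)/n.$$

**Fact C.5 (Fano [19]).** Suppose distributions $P_1,\dots,P_N$ satisfy $\mathrm{KL}(P_a\|Q)\le\kappa$ for some $Q$. Then every test among them has average error probability at least $1-(\kappa+\log2)/\log N$.

## D Proofs in Section 2

### D.1 Proof of Theorem 2.1

Fix $f\in\mathcal F_{p,k}$ and its Hamiltonian. Define the local fields

$$h(x,y)=Jx+r+W^\top y,\qquad h(x)=h(x,\alpha(x)).$$

We have $H\ge-1$ everywhere and $H(x,\alpha(x))\le1$. So whenever $x$ and $x+2u$ both lie in $\{-1,1\}^p$,

$$H(x+2u,\alpha(x))-H(x,\alpha(x))=2u^\top h(x)+2u^\top Ju\ \ge\ -2. \tag{D.1}$$

**Step 1: Removing Strong Couplings.** Call $(u,v)$ a *strong pair* if $u,v\in\{-1,0,1\}^p$ have disjoint supports and $u^\top Jv>1$.

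**Lemma D.1.** If $(u_1,v_1),\dots,(u_\nu,v_\nu)$ are strong pairs and all $2\nu$ supports are pairwise disjoint, then $\nu<M$.

*Proof.* Put $w_t=u_t+v_t$, and call its support block $t$. Let $z$ equal $0$ on the blocks and $1$ elsewhere. For $l<t$, choose $\xi_{tl}\in\{-1,1\}$ with $\xi_{tl}\,w_t^\top Jw_l\ge0$. Define the inputs

$$x^0=z-\sum_lw_l,\qquad x^t=z+\sum_{l<t}\xi_{tl}w_l+w_t-\sum_{l>t}w_l\quad(1\le t\le\nu).$$

It suffices to show that the $\nu+1$ states $\alpha(x^t)$ are distinct.

Suppose $x=x^t$ and $x'=x^{t'}$ have the same state, with $t'<t$. Write $u,v,w$ for $u_t,v_t,w_t$. The difference $x-x'$ equals $2w$ on block $t$. On each block $l<t$ it equals $0$ or $2\xi_{tl}w_l$. It vanishes elsewhere. Since the states agree,

$$w^\top\big(h(x)-h(x')\big)=w^\top J(x-x')\ge2w^\top Jw .$$

The four points $x-2u$, $x-2v$, $x'+2u$, $x'+2v$ lie in the cube. Adding the four instances of (D.1) gives

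$$-8\le-2w^\top\big(h(x)-h(x')\big)+4u^\top Ju+4v^\top Jv\le-8u^\top Jv .$$

This contradicts $u^\top Jv>1$. □

**Lemma D.2.** Let $s\ge1$ be an integer. Every $I_0\subseteq[p]$ of size $3Ms$ contains a set $I$ of size $Ms$ such that

$$\sum_{i\in T'}|(Jx_T)_i|\le4\qquad\text{for all }x\text{ and all }T,T'\subseteq I\text{ with }|T|,|T'|\le s. \tag{D.2}$$

*Proof.* Take a maximal family of strong pairs whose supports are pairwise disjoint, lie in $I_0$, and each have size at most $s$. By Lemma D.1, they cover fewer than $2Ms$ indices. Choose $I$ among the uncovered indices of $I_0$.

Let $u,v\in\{-1,0,1\}^p$ have supports of size at most $s$ in $I$, possibly overlapping. By maximality, $u_Q^\top Jv_{I\setminus Q}\le1$ for every $Q\subseteq I$. Since $J$ has zero diagonal, the average over uniform $Q$ is $\frac14u^\top Jv$. Hence $u^\top Jv\le4$. Now take $v=x_T$, and let $u$ carry the signs of $Jx_T$ on $T'$. □

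**Step 2: Most Local Fields Are Small.**

**Lemma D.3.** Let $I$ be as in Lemma D.2. Let $\mathcal G$ be the set of inputs $x$ at which at most $20M^{-1/4}|I|$ indices $i\in I$ have $|h_i(x)|>29/s$. Then $\mathbb P(x\notin\mathcal G)\le M^{1-s/4}$.

*Proof.* Let $T\subseteq I$ have size $s$. Applying (D.1) with $u=-x_T$, and then (D.2), gives $\sum_{i\in T}x_ih_i(x)\le5$. This and (D.2) yield three facts, valid for all $x$ and all such $T$:

- (i) Fewer than $s$ indices $i\in I$ have $x_ih_i(x)>5/s$.
- (ii) Fewer than $s$ indices $i\in I$ have $|(Jx_T)_i|>4/s$.
- (iii) Fewer than $s/2$ indices $i\in T$ have $|(Jx_T)_i|>8/s$.

Let $D(x)=\{i\in I:x_ih_i(x)<-29/s\}$. We count the pairs $(x,T)$ with $x\notin\mathcal G$, $T\subseteq D(x)$ and $|T|=s$.

*Lower count.* By (i), each $x\notin\mathcal G$ has $|D(x)|\ge20M^{3/4}s-s\ge19M^{3/4}s$. So it lies in at least $\binom{|D(x)|}{s}\ge(19M^{3/4})^s$ pairs.

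*Upper count.* Map $(x,T)$ to $(z,y,T)$, where $z=x-2x_T$ and $y=\alpha(x)$. This map is injective. The set

$$R(z,y)=\{i\in I:z_ih_i(z,y)>13/s\}$$

depends only on $(z,y)$. We show that it nearly determines $T$, using $h(z,y)=h(x)-2Jx_T$.

For $i\notin T$ we have $z_ih_i(z,y)=x_ih_i(x)-2x_i(Jx_T)_i$. This is at most $13/s$ unless $i$ is one of the indices in (i) or (ii). Hence $|R(z,y)|<3s$.

For $i\in T$ we have $z_ih_i(z,y)>29/s-2|(Jx_T)_i|$. Hence $|T\setminus R(z,y)|<s/2$ by (iii).

Given $(z,y)$, there are therefore at most $8^s$ choices for $T\cap R(z,y)$. There are at most $\sum_{a\le s/2}\binom{Ms}a\le(2eM)^{s/2}$ choices for the rest of $T$. Since $8\sqrt{2e}<19$, the number of pairs is at most $2^pM(19M^{1/2})^s$. Comparing the two counts proves the lemma. □

**Step 3: From Most Covariates to One Fixed Covariate.** The next lemma assumes nothing about the size of the exceptional coordinates.

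**Lemma D.4.** Let $k\ge1$ and $h:\{-1,1\}^p\to\mathbb R^I$. Suppose $h(x)-\ell(x)\in V$ for all $x$, where $\ell$ is affine and $V$ is a subspace of dimension at most $k$. Suppose $\mathbb P(x\notin\mathcal G)\le\delta$, and for each $x\in\mathcal G$ at most $\eta|I|$ indices have $|h_i(x)|>\tau$. If $\delta+16k\eta\le1/96$, then some $i\in I$ satisfies

$$\mathbb E\big[h_i(x)^2\,\mathbb 1\{x\in\mathcal G\}\big]\le150\,\tau^2 .$$

*Proof.* Let $d=16k$. Draw $U=(i_1,\dots,i_d)$ uniformly from $I^d$, independently of $x$. For $v\in\mathbb R^I$ write $v[U]=(v_{i_1},\dots,v_{i_d})$. Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto $\{v[U]:v\in V\}$. Let $a$ be the vector $h(x)[U]$ with each entry clipped to $[-\tau,\tau]$. Put

$$g=(\mathrm{Id}-\Pi)\,h(x)[U]=(\mathrm{Id}-\Pi)\,\ell(x)[U],\qquad b=(\mathrm{Id}-\Pi)\,a .$$

For fixed $U$, the vector $g$ is affine in $x$.

*The residuals are small.* Call $U$ *regular* if $\mathbb P_x(\|h(x)[U]\|_\infty>\tau)\le1/12$. Averaged over $U$, this probability is at most $\delta+d\eta\le1/96$. So $U$ is regular with probability at least $7/8$.

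Fix a regular $U$ and let $Z=\sum_lg_l^2$. Then $\mathbb P_x(Z>d\tau^2)\le1/12$. Fact C.2(a) and Minkowski's inequality give $\mathbb E_xZ^2\le3(\mathbb E_xZ)^2$. By Cauchy–Schwarz,

$$\mathbb E_xZ\le d\tau^2+\sqrt{\mathbb E_xZ^2/12}\le d\tau^2+\tfrac12\mathbb E_xZ .$$

Thus $\mathbb E_xZ\le2d\tau^2$. Also $\sum_lb_l^2\le d\tau^2$ always. Permuting the entries of $U$ preserves regularity and permutes the entries of $g$, of $b$, and of the diagonal of $\Pi$. Therefore

$$\mathbb E\big[g_1^2\,\mathbb 1\{U\text{ regular}\}\big]\le2\tau^2,\qquad\mathbb E\,b_1^2\le\tau^2,\qquad\mathbb E\,\Pi_{11}\le k/d=1/16. \tag{D.3}$$

*Leaving one coordinate out.* Let $\mathcal A$ be the event that $U$ is regular and $\Pi_{11}\le1/2$. It depends only on $U$, and $\mathbb P(\mathcal A)\ge3/4$. Let $\mathcal E$ be the event that $\mathcal A$ holds and $|h_{i_l}(x)|\le\tau$ for all $l\ge2$. On $\mathcal E$, the vectors $h(x)[U]$ and $a$ can differ only in the first entry. Hence

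$$g_1-b_1=(1-\Pi_{11})\big(h_{i_1}(x)-a_1\big),\qquad\text{so}\qquad|h_{i_1}(x)|\le\tau+2|g_1|+2|b_1| .$$

By (D.3),

$$\mathbb E\big[h_{i_1}(x)^2\,\mathbb 1_{\mathcal E}\big]\le(3+2\sqrt2)^2\tau^2\le36\tau^2. \tag{D.4}$$

By Markov's inequality, at least half of the indices $i\in I$ satisfy $\mathbb P(\mathcal A\mid i_1=i)\ge1/2$. For each such $i$ and each $x\in\mathcal G$,

$$\mathbb P(\mathcal E\mid x,\ i_1=i)\ge\tfrac12-d\eta\ge\tfrac{47}{96}.$$

So the left side of (D.4) is at least $\frac{47}{192}\min_i\mathbb E[h_i(x)^2\mathbb 1\{x\in\mathcal G\}]$. The lemma follows. □

**Step 4: Conclusion.** Adding an uncoupled spin shows that $\mathcal F_{p,k}\subseteq\mathcal F_{p,k+1}$. So we may assume $k\ge88$, at the cost of an absolute factor in $C_0$. Every influence is at most $1$, so we may also assume $j\ge24M$.

Put $s=\lfloor j/(3M)\rfloor$. Then $s\ge8$ and $s\ge j/(4M)$. Let $I_0$ consist of the $3Ms$ most influential covariates, and take $I$ and $\mathcal G$ from Lemmas D.2 and D.3.

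We apply Lemma D.4 to the coordinates of $h(x)$ in $I$. Take $\ell(x)=Jx+r$ and let $V$ be the column space of $W^\top$, both restricted to $I$. The parameters are

$$\tau=29/s,\qquad\eta=20M^{-1/4},\qquad\delta=M^{1-s/4}\le M^{-s/8}\le\min(M^{-1},s^{-2}).$$

The hypothesis holds because $2^{-k}+320k\,2^{-k/4}\le1/96$ for $k\ge88$. Let $i\in I$ be the resulting index.

The identity in (D.1) gives $f(x^{\oplus i})-f(x)\le-2x_ih_i(x)$. The left side is at most $2$ and has a symmetric distribution, so its positive part carries half of its second moment. Hence

$$\mathrm{Inf}_{(j)}(f)\le\mathrm{Inf}_i(f)\le2\,\mathbb E\min\big(1,h_i(x)^2\big)\le2(150\tau^2+\delta)\le5\cdot10^6\,\frac{M^2}{j^2}.$$

This proves Theorem 2.1. □

### D.2 Proofs of Corollaries 2.1.1 and 2.1.2

By Parseval's identity,

$$\|f-\mathbb E[f\mid x_S]\|_2^2=\sum_{T\not\subseteq S}\beta_T^2\le\sum_{l>j}\mathrm{Inf}_{(l)}(f)\le C_04^k/j .$$

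Likewise,

$$\sum_i\mathrm{Inf}_i(f)\le\int_0^\infty\min(1,C_04^k/t^2)\,dt=2\sqrt{C_0}\,2^k.$$

Finally, $\beta_T^2\le\min_{i\in T}\mathrm{Inf}_i(f)\le\mathrm{Inf}_{(|T|)}(f)$. □

## E Proofs in Section 3

### E.1 Proof of Theorem 3.1

Let $u=\frac M{2j}\sum_{i\in S}x_i$. Let $\phi(v)$ be the squared distance from $v$ to the nearest odd integer. The sum $\sum_l2^{l-1}y_l$ runs over all odd integers in $[-M,M]$, and $|u+\theta|\le M/2+1\le M$. So $f_{S,\theta}=\phi(u+\theta)\in[0,1]$, and $f_{S,\theta}\in\mathcal F_{p,k}$.

**Part 1.** Flipping a covariate in $S$ moves $u$ by $\Delta=M/j\le1$. We have $\phi(v)=\frac13+\frac4{\pi^2}\sum_{l\ge1}l^{-2}\cos(\pi lv)$. Average over uniform $\theta\in[-1,1]$ and keep only the first harmonic:

$$\mathbb E_\theta\,\mathrm{Inf}_i(f_{S,\theta})\ge\frac8{\pi^4}\sin^2\frac{\pi\Delta}2\ge\frac{\Delta^2}{13}.$$

All covariates in $S$ have the same influence, so one $\theta$ serves for all of them.

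**Part 2.** Put $\sigma^2=\mathbb Eu^2=M^2/(4j)\le1/48$. For $|u|\le\frac12$ we have $\phi(u+\frac12)=(\frac12-u)^2$. For $|u|>\frac12$, both sides lie in $[0,4u^2]$. So they always differ by at most $8|u|^3$. Since $\mathbb E[u(\frac12-u)^2]=-\sigma^2$, Fact C.2(a) gives

$$|\mathbb E[u\,f_{S,1/2}]|\ge\sigma^2-24\sigma^4\ge\sigma^2/2 .$$

By symmetry, the left side equals $\frac M2|\beta_{\{i\}}|$ for each $i\in S$. Hence $|\beta_{\{i\}}|\ge M/(4j)$.

**Part 3.** Here $j\ge12M^2$. A function of fewer than $j/2$ covariates misses more than $j/2$ of the coefficients in Part 2. Its squared distance from $f_{S,1/2}$ therefore exceeds $M^2/(32j)\ge\varepsilon^2$. □

### E.2 Proofs of Theorem 3.2 and Corollary 3.2.1

**Part 1.** Let $\eta$ be the largest power of two with $\eta\le\varepsilon^2/20$, and let $L=\eta^{-2}$. Order the covariates so that $|\gamma_1|\ge|\gamma_2|\ge\cdots$. If at most $L$ coefficients are nonzero, Fact C.1 suffices. Otherwise rescale $\gamma$ and the argument of $\psi$ so that $\sum_{i>L}\gamma_i^2=1$. Write

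$$\gamma^\top x=a+t,\qquad a=\sum_{i\le L}\gamma_ix_i,\qquad t=\sum_{i>L}\gamma_ix_i .$$

Then $\mathbb Et^2=1$ and $|t|\le\sqrt p$.

**Step 1: Small Shifts Barely Change the Target.** Every closed interval of length $4\eta$ contains $\gamma^\top x$ with probability at most $4\eta$. If $|\gamma_L|\ge\eta$, this follows from Fact C.2(b). Otherwise it follows from Fact C.2(c) applied to $t$.

Let $\omega=\psi(\gamma^\top x+2\eta)-\psi(\gamma^\top x-2\eta)$. For each $\lambda$, monotonicity shows that $\{v:\psi(v-2\eta)\le\lambda<\psi(v+2\eta)\}$ has diameter at most $4\eta$. Integrating over $\lambda\in[-1,1]$ gives $\mathbb E\omega\le8\eta$.

**Step 2: The Hamiltonian.** Let $R=2/\eta$ and $q=\lceil\frac12\log_2p\rceil$. We use two binary counters, each an affine function of its own spins:

- The fine counter $z_1$ ranges over the multiples of $\eta^2$ in $[-R,R)$. It uses $\log_2(4/\eta^3)$ spins.
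- The coarse counter $z_2$ ranges over $\{2RN:N\in\mathbb Z,\ -2^q\le N<2^q\}$. It uses $q+1$ spins.

Their sum $z=z_1+z_2$ attains every multiple of $\eta^2$ in $[-\sqrt p-1,\sqrt p+1]$. Moreover $z_2=0$ whenever $|z|<R$. Define

$$f_0(x)=\min_{z_1,z_2}\big[\eta^{-2}(t-z_1-z_2)^2+\psi(a+z_1)\big],\qquad f=\frac{f_0}{1+\eta^2}.$$

The first term is two-body. The second involves only $L+\log_2(4/\eta^3)$ spins, so Fact C.1 makes it two-body with $O_\varepsilon(1)$ more spins. Choosing $z$ within $\eta^2$ of $t$ shows that $-1\le f_0\le1+\eta^2$ at every input. Hence $f\in\mathcal F_{p,k}$ with $k\le\frac12\log_2p+O_\varepsilon(1)$.

**Step 3: The Error.** Every minimizer has $\eta^{-2}(t-z)^2\le2+\eta^2$, so $|t-z|\le2\eta$. Suppose $|t|\le1/\eta$, which fails with probability at most $\eta^2$. Then every $z$ within $2\eta$ of $t$ has $z_2=0$. Therefore

$$\psi(\gamma^\top x-2\eta)\le f_0(x)\le\psi(\gamma^\top x+2\eta)+\eta^2,$$

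and so $|f-m|\le\omega+2\eta^2$. Since $|f-m|\le2$ always,

$$\|f-m\|_2^2\le2\,\mathbb E|f-m|\le2(8\eta+4\eta^2)\le\varepsilon^2 .$$

**Part 2.** Let $\lambda=(4^k/p)^{1/3}$. The claim is trivial if $\lambda>1$. Otherwise put $j=\lceil\lambda p\rceil$, so that $\lambda p\le j\le\min(p,2\lambda p)$. Let $S$ be as in Corollary 2.1.1, and let $P_S$ denote conditional expectation given $x_S$.

By symmetry, $\operatorname{Var}(P_Sm)$ depends only on $|S|$. A fixed nonempty set lies in a random $j$-set with probability at most $j/p$. So Parseval's identity gives $\operatorname{Var}(P_Sm)\le(j/p)\operatorname{Var}m$. Since $\mathrm{Id}-P_S$ is an orthogonal projection,

$$\|f-m\|_2\ge\|m-P_Sm\|_2-\|f-P_Sf\|_2\ge\sqrt{(1-j/p)\operatorname{Var}m}-\sqrt{C_04^k/j}.$$

The right side is at least $\sqrt{\operatorname{Var}m}-(2+\sqrt{C_0})\lambda$. □

**The Corollary.** Part 1 gives the upper bound. For the lower bound, let $t=p^{-1/2}\sum_ix_i$ and $m=\tanh t$, which has mean zero. From $\sinh^2t\ge t^2$, Cauchy–Schwarz and Fact C.2(a),

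$$\operatorname{Var}m\ge\mathbb E\frac{t^2}{1+t^2}\ge\frac{(\mathbb Et^2)^2}{\mathbb E[t^2(1+t^2)]}\ge\frac14 .$$

By Part 2, error at most $\varepsilon<1/2$ forces $4^k\ge p\,\big((\frac12-\varepsilon)/C\big)^3$. □

### E.3 Proof of Theorem 3.3

**Step 1: Upper Bound.** Let $j=\min(p,\lceil32C_04^k/\varepsilon^2\rceil)$. Given $f\in\mathcal F_{p,k}$, take $S$ from Corollary 2.1.1. Fix the covariates outside $S$ at independent random values. The resulting function has expected squared distance $2\|f-\mathbb E[f\mid x_S]\|_2^2\le\varepsilon^2/16$ from $f$. So $f$ is within $\varepsilon/4$ of a member of $\mathcal F_{j,k}$ acting on the covariates in $S$.

The Hamiltonians for $\mathcal F_{j,k}$ have $D=O(16^k/\varepsilon^4)$ real parameters. Consider $N\ge D$ pairs $(x^a,\lambda_a)$. The pattern in Fact C.3 is determined by which of the $NM$ quantities $H(x^a,y)-\lambda_a$ are positive. These are affine in the parameters, so there are at most $(eNM/D)^D$ patterns. Requiring this to be at least $2^N$ shows that the pseudo-dimension is $O(kD)$.

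Take an $\varepsilon/4$-net of $\mathcal F_{j,k}$ for each of the at most $p^j$ sets $S$. Their union $\mathcal N$ is an $\varepsilon/2$-net of $\mathcal F_{p,k}$, and

$$\log|\mathcal N|\le j\log p+Ck\,16^k\varepsilon^{-4}\log(1/\varepsilon).$$

By Fact C.4, $n=O(\varepsilon^{-2}\log(2|\mathcal N|))$ samples suffice.

**Step 2: Lower Bound.** Let $j=\lfloor M^2/(256\varepsilon^2)\rfloor$. The hypotheses give $j\ge12M^2$ and $p\ge16j^2$. A random $j$-set meets a fixed one in at least $j/2$ elements with probability at most $2^j(j/p)^{j/2}\le p^{-j/4}$. So a maximal family of $j$-sets with pairwise intersections below $j/2$ has at least $p^{j/4}$ members. By Part 2 of Theorem 3.1, distinct members $S,S'$ satisfy

$$\|f_{S,1/2}-f_{S',1/2}\|_2^2\ge j\cdot\frac{M^2}{16j^2}=\frac{M^2}{16j}.$$

The function $\phi$ is $2$-Lipschitz and $\phi(\frac12)=\frac14$, so $\|f_{S,1/2}-\frac14\|_2^2\le M^2/j$. Let $Q$ be the law of the sample when the conditional mean is the constant $\frac14$. For $\pm1$-valued variables with means $\mu$ and $\frac14$, the KL divergence is at most the $\chi^2$ divergence $\frac{16}{15}(\mu-\frac14)^2$. Fact C.5 therefore applies with $\kappa=\frac{16}{15}nM^2/j$.

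If $n\le j^2\log p/(20M^2)$, every test for $S$ has average error probability at least $1/2$. Rounding an estimator to the nearest $f_{S,1/2}$ gives such a test. So its worst-case risk is at least

$$\frac12\cdot\frac14\cdot\frac{M^2}{16j}\ge2\varepsilon^2 .$$

Hence $n^*(p,k,\varepsilon)>j^2\log p/(20M^2)\ge c\,4^k\varepsilon^{-4}\log p$. □
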